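# The critical coupling for exact local queries of pseudo-marginal Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A few states of a pseudo-marginal chain on a graph can be computed without running the whole chain, provided that the nodes interact weakly. We determine how weak the interaction must be. Consider a Gaussian graph prior with maximum degree $\Delta$ and edge weights at most $w$, independent standard Gaussian proposals, initial parameters bounded by $B$, and at most $L$ updates per node. We construct an exact executor whose expected work per query is bounded in graph size whenever $\Delta w(1+B^2+\log L)$ is below an absolute constant. The schedule and the likelihood estimators are arbitrary. The previous condition is more restrictive by a factor of order at least $\Delta L$. If the same product exceeds a second absolute constant, with $\Delta\ge3$ and $w\le1$, every exact executor needs work polynomial in the graph size on some trees. This identifies the order of the critical coupling jointly in the degree, the history length and the initial state. On grids, and on all graphs when the coupling is smaller by a further factor $\Delta$, the work is linear in $L$, which is optimal.

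## 1. Introduction

Posterior summaries in a large graphical model often involve only a few nodes. When each update of a pseudo-marginal chain (Andrieu & Roberts, 2009) calls an expensive likelihood estimator, one would like to compute the states of those nodes and omit most other updates. The answer should agree with that of the full chain on the same random inputs. We ask how strongly the nodes may interact before the cost of such a query must grow with the graph.

Xu (2026) formulated this problem and gave an exact executor. It bounds the acceptance ratio using ranges for unknown neighbouring parameters, and recurses only when the bounds leave a decision open. On bounded-degree graphs its expected work is independent of graph size under a contraction condition, which forces $w$ to be of order at most $1/(\Delta^2L\log L)$ for long histories. The analysis of growing histories was left open. Feng, Hayes & Yin (2021) had earlier decided Metropolis updates from partial information about neighbours, for the purpose of distributed simulation.

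A related literature treats local sampling from discrete spin systems (Anand & Jerrum, 2022; Feng et al., 2022; Liu, Wang & Yin, 2025). Liu, Wang, Yin & Zhou (2026) obtain size-independent work on arbitrary graphs under coupling independence and a lower bound on conditional marginals. These samplers must reproduce a distribution, and may choose how to use their randomness. Here the trajectory is prescribed, the states are unbounded, and the likelihood estimates may be arbitrarily noisy, so those results do not apply.

Our executor may leave a node's own earlier updates undecided. It keeps an upper bound on the weight of the unknown state and waits for a candidate that must replace that state. This is a bounding chain in the sense of Huber (2004). It rests on the known fact that coupled independence samplers merge when the state of largest weight accepts (Murdoch & Green, 1998; Corcoran & Tweedie, 2002; Deligiannidis et al., 2024). Applying it here requires control of the undecided updates that still matter at a given time, uniformly over the history length and the law of the weights.

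We prove that the executor is exact (Theorem 1) and bound its work for general independent proposals (Theorem 2). For Gaussian proposals, the work is bounded in graph size when $w$ is a small multiple of $1/\{\Delta(1+B^2+\log L)\}$ (Corollary 1). A lower bound for all exact executors shows that this order cannot be improved (Theorem 3). The gain requires a new algorithm: there are trees on which the earlier executor has polynomially growing work while ours has bounded work (Proposition 2).

## 2. Reference chain and cost model

### 2.1. Target and acceptance rule

Let $G$ be a graph with nodes $1,\ldots,n$, neighbour sets $\mathcal N_j$ and degrees at most $\Delta$, where $\Delta\ge2$. Following Xu (2026), take the target

$$
\pi(\theta)\propto\Big\{\prod_j\ell_j(\theta_j)\Big\}\exp\Big\{-\frac12\sum_ja_j\theta_j^2-\frac12\sum_{\{j,k\}}w_{jk}(\theta_j-\theta_k)^2\Big\},\tag{1}
$$

where the last sum is over edges and $a_j,w_{jk}>0$. Fix $\bar w>0$ with $\sum_{k\in\mathcal N_j}w_{jk}\le\bar w$ for every $j$.

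A *record* consists of a parameter, an auxiliary variable and a finite, nonnegative, unbiased likelihood estimate. A fixed schedule updates one node at a time and visits each node at most $L$ times. Record $0$ at node $j$ is its given initial record, with parameter $Y_{j0}$ and estimate $\hat\ell_{j0}>0$.

At its $i$th update, called update $(j,i)$, the node proposes record $i$. This has a parameter $Y_{ji}$ drawn from a fixed positive density $q_j$, a fresh auxiliary variable, and an estimate $\hat\ell_{ji}$. The candidates are independent, and identically distributed within each node. The thresholds $U_{ji}$ are uniform on $(0,1)$ and independent of each other and of the candidates.

Define the *score* and, for $i\ge1$, the *bid* of a record by

$$
S_{ji}=\log\frac{\hat\ell_{ji}}{q_j(Y_{ji})}-\frac12\Big(a_j+\sum_{k\in\mathcal N_j}w_{jk}\Big)Y_{ji}^2,\qquad T_{ji}=S_{ji}+Z_{ji},
$$

where $Z_{ji}=-\log U_{ji}$ is standard exponential. A zero estimate has score and bid $-\infty$. Suppose that node $j$ holds record $\sigma$ and its neighbours have parameters $z_k$. Expanding (1) shows that the Metropolis–Hastings rule accepts record $i$ exactly when

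$$
T_{ji}-S_{j\sigma}+(Y_{ji}-Y_{j\sigma})\sum_{k\in\mathcal N_j}w_{jk}z_k>0.\tag{2}
$$

Otherwise the node keeps record $\sigma$. This defines the *reference chain*.

### 2.2. Exact executors and their work

The query $(j,m)$ asks for the record held by node $j$ after its $m$th update. A finite set $Q$ of queries is fixed in advance. An *exact executor* is a possibly randomized procedure that returns the requested reference records almost surely. It knows the model, the schedule and the initial records. It learns about the random inputs only by reading them, and each read costs at least one unit.

We use the cost conventions of Xu (2026, Corollary 1). Exact arithmetic, indexed access and cache operations have unit cost. The graph, initial records and per-node schedule indices are prepared beforehand, and $W_{\rm inc}(Q)$ is the subsequent work needed to find the records.

To *load* a node is to generate, evaluate and store all its candidates and to read its thresholds. This costs at most $C(F_j)+O(L)$, where $F_j$ denotes the node's proposal inputs. We assume that $C(F_j)$ is finite and $\mathrm E\{C(F_j)\}\le c$ for all $j$.

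## 3. Execution with regeneration certificates

### 3.1. Score ceilings

Fix $R>0$ and put

$$
A_j=\max\big(\{R\}\cup\{|Y_{ji}|:i\ge0,\ \hat\ell_{ji}>0\}\big),\qquad\omega_j=2A_j\sum_{k\in\mathcal N_j}w_{jk}A_k .
$$

For a candidate with a positive estimate, the last term on the left of (2) has absolute value at most $\omega_j$.

A *pass* on a node set $\Lambda$ loads $\Lambda$ and its neighbours, and then processes the updates of $\Lambda$ in schedule order. Each node of $\Lambda$ is either *resolved*, with a specified record, or *unresolved*, with a *ceiling* $X$ for its score. It starts resolved with record $0$. Nodes outside $\Lambda$ always count as unresolved. A candidate with a zero estimate changes nothing. Any other update $(j,i)$ follows one of two rules.

*Rule 1.* Suppose that $j$ is resolved with record $\sigma$, and let $\mathcal U$ be the set of its unresolved neighbours. Compute

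$$
D=T_{ji}-S_{j\sigma}+(Y_{ji}-Y_{j\sigma})\sum_{k\in\mathcal N_j\setminus\mathcal U}w_{jk}z_k,\qquad\delta=2A_j\sum_{k\in\mathcal U}w_{jk}A_k.
$$

If $D>\delta$, move to record $i$. If $D\le-\delta$, keep record $\sigma$. Otherwise make $j$ unresolved with ceiling $\max(S_{j\sigma},S_{ji})$.

*Rule 2.* Suppose that $j$ is unresolved with ceiling $X$. If $T_{ji}>X+\omega_j$, make $j$ resolved with record $i$. Otherwise replace $X$ by $\max(X,S_{ji})$.

The comparisons in Rule 1 are decision certificates of the kind used by Xu (2026). The inequality in Rule 2 is a *regeneration certificate*: it identifies the new record although the old record is unknown.

A pass needs only the relative order of updates at equal or adjacent nodes. At each node, count the neighbours in $\Lambda$ whose next update comes earlier, and advance any node whose count is zero. This takes $O(\Delta)$ operations per update.

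### 3.2. The executor and its correctness

Write $\mathbb B(j,\rho)$ for the graph ball of radius $\rho$ about $j$, and set

$$
b=\lceil2\log_2(12\Delta L)\rceil,\qquad r=2b^2.
$$

Call a node $v$ *hard* if the pass on $\mathbb B(v,r)$ leaves $v$ unresolved after at least one of its updates.

**Algorithm 1.** For each query $(j,m)$, do the following, loading no node twice.

1. For $\rho=0,1,\ldots,r$, run the pass on $\mathbb B(j,\rho)$. If $j$ is resolved after its $m$th update, return that record and stop.
2. Otherwise $j$ is hard. Find its component $\mathcal C$ in the subgraph of hard nodes by breadth-first search, testing each node in or adjacent to $\mathcal C$ with one pass.
3. These tests give the entire history of every node that is adjacent to $\mathcal C$ and outside it. Using those histories, apply (2) to the updates of $\mathcal C$ and return the requested record.

**Theorem 1.** *For all edge weights and every realization of the inputs, Algorithm 1 terminates and returns the reference records. No candidate is evaluated more than once.*

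*Proof.* We show by induction along the schedule that, in any pass, a resolved node carries its reference record and every ceiling is at least the reference score. In Rule 1, the left side of (2) lies in $[D-\delta,D+\delta]$. Thus both decisions are correct, and in the remaining case the node holds record $\sigma$ or record $i$. In Rule 2, the left side of (2) is at least $T_{ji}-X-\omega_j$, so the certificate implies acceptance. Without the certificate, the new score is the old score or $S_{ji}$.

Step 1 is therefore correct. In Step 3, the outside neighbours of $\mathcal C$ are not hard, so their reference histories are known and the reference rule is applied exactly. Every step is finite, and loaded candidates are stored. ∎

## 4. Work bounds for long histories

### 4.1. General independent proposals

The only distributional assumption beyond §2 concerns the size of the parameters. Put $\xi_j=(A_j/R)\,1\{A_j>R\}$ and suppose that

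$$
\mathrm E\{(eL)^{2\xi_j}\}\le2\qquad(j=1,\ldots,n).\tag{3}
$$

Write $\gamma=\bar wR^2$ and $v_\rho=\max_j|\mathbb B(j,\rho)|$. Below, $K$ denotes a constant that depends only on the fixed operation costs.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. If (3) holds and $\beta=K_0\gamma\le1$, then for every graph, schedule, query set and choice of likelihood estimators, Algorithm 1 satisfies*

$$
\mathrm E\{W_{\rm inc}(Q)\}\le K|Q|(c+\Delta L)\sum_{\rho=0}^{r}v_{\rho+1}\beta^\rho.\tag{4}
$$

The sum stops at $r$, which does not depend on $n$. Hence the bound is uniform in graph size even when balls grow faster than $\beta^\rho$ decays.

The proof has three parts. First, we bound the number of comparisons that can keep a node unresolved at a given time, in a form that survives repeated visits to that node. This removes the factor $L$ from the propagation rate. Second, we attribute each undecided comparison to one neighbour, which shows that a pass of radius $\rho$ fails with probability at most $\beta^{\rho+1}$. Third, we connect any two nodes of a hard component through a small number of disjoint dependence paths. This bounds the component without paying for the growth of the graph. Supplementary Material, §S1, contains the complete argument.

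### 4.2. Gaussian proposals on bounded-degree graphs

Let $\mathcal M(\Delta,L,B,w)$ be the class of instances with $a_j=1$, $w_{jk}\le w$, $|Y_{j0}|\le B$ and standard Gaussian proposals. This is the setting of Xu (2026, Corollary 1). Put

$$
\Gamma=1+B^2+\log L,\qquad R^2=\max\{B^2,8\log(eL)\}.
$$

**Corollary 1.** *There is an absolute constant $c_0>0$ such that Algorithm 1 has the following bounds on $\mathcal M(\Delta,L,B,w)$.*

*(i) If $\Delta w\Gamma\le c_0$, then $\mathrm E\{W_{\rm inc}(Q)\}\le K\Delta^{r+1}(c+\Delta L)|Q|$.*

*(ii) If $\Delta^2w\Gamma\le c_0$, then $\mathrm E\{W_{\rm inc}(Q)\}\le K\Delta(c+\Delta L)|Q|$.*

*(iii) If $\Delta w\Gamma\le c_0$ and $v_\rho\le v(3/2)^\rho$ for all $\rho$, then $\mathrm E\{W_{\rm inc}(Q)\}\le Kv(c+\Delta L)|Q|$.*

*Proof.* Let $Y$ be standard Gaussian. On $|Y|>R$ we have $2|Y|\log(eL)/R\le Y^2/4$. The left side of (3) is therefore at most

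$$
1+L\,\mathrm E(e^{Y^2/4};|Y|>R)\le1+2^{1/2}Le^{-R^2/4}<2.
$$

Take $\bar w=\Delta w$ and $c_0=1/(16K_0)$. Since $R^2\le8\Gamma$, we have $\beta\le1/2$ in (i) and (iii), and $\beta\le1/(2\Delta)$ in (ii). Substitute into (4), using $v_\rho\le2\Delta^\rho$ for (i) and (ii). ∎

Part (iii) covers rectangular grids of any fixed dimension. If the initial parameters lie in a fixed interval $[-R,R]$ outside which the estimates vanish, then (3) holds with $\xi_j=0$. The three bounds then hold with $R^2$ in place of $\Gamma$, so the condition on $w$ does not involve $L$ at all.

For comparison, Xu's condition is $(\Delta-1)q<1$. Here $q$ is at least the mean of $1-\exp(-wL\tilde A_0\sum_{i=1}^\Delta\tilde A_i)$, where the $\tilde A_i$ are independent copies of $2(B+\max_{1\le l\le L}|Y_{1l}|)$. Each copy exceeds a fixed multiple of $\Gamma^{1/2}$ with probability at least $0.9$. For $\Delta\ge3$, that condition therefore forces $w=O\{1/(\Delta^2L\Gamma)\}$. Part (i) enlarges the range by a factor of order at least $\Delta L$, and part (ii) by a factor of order at least $L$.

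### 4.3. Lower bounds for all executors

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Let $\Delta\ge3$, $w\le1$ and $\Delta w\Gamma\ge C_*$. Then $\mathcal M(\Delta,L,B,w)$ contains arbitrarily large trees, with bounded and exactly evaluated likelihoods, on which every exact executor has expected work at least $n^{1/(10\log\Delta)}$ for a single query.*

The construction makes each node behave as a noisy threshold gate. The logarithm arises because $L$ Gaussian proposals can find a likelihood supported at distance $(\log L)^{1/2}$ from the origin. The proof is in Supplementary Material, §S2.1.

Let $w^*(\Delta,L,B)$ be the supremum of those $w$ for which some exact executor has expected work per query bounded on $\mathcal M(\Delta,L,B,w)$ in terms of $\Delta,L,B,w$ and $c$ alone. The classes increase with $w$, so Corollary 1(i) and Theorem 3 give the critical order.

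**Corollary 2.** *If $\Delta\ge3$ and $\Delta(1+B^2+\log L)\ge C_*$, then*

$$
\frac{c_0}{\Delta(1+B^2+\log L)}\le w^*(\Delta,L,B)\le\frac{C_*}{\Delta(1+B^2+\log L)}.
$$

Linear work in $L$ is also unavoidable, even without interactions.

**Proposition 1.** *Consider a single node with $L$ updates and estimate $\exp(-\theta^2/2+u-1/2)$, where $u\sim N(0,1)$. Any exact executor for its final record reads all $L$ auxiliary variables almost surely.*

*Proof.* Suppose that $u_i$ is unread with positive probability. This event, and the output on it, are determined by the other inputs and the executor's own randomness. Given these, every sufficiently large $u_i$ makes record $i$ the final record. The correct output then contains $u_i$, whose law is continuous. Hence the executor errs with positive probability. ∎

### 4.4. Comparison with the earlier executor

Algorithm 1 of Xu (2026) resolves all earlier updates at a node before deciding a later one. For an unresolved neighbour it uses the interval spanned by the last resolved parameter and the subsequent proposals. It resolves neighbours until the resulting bounds decide the update.

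**Proposition 2.** *Take a complete binary tree of height at least two, with $a_j=1$, common weight $w\le1$, initial parameters zero, standard Gaussian proposals and exact likelihoods $1\{|\theta|\le1\}$. Give each node $L$ consecutive updates, children before parents, and query the root's final record. If $w^2L$ exceeds an absolute constant, the executor of Xu (2026) has expected work at least $n^{1/2}$. If $w$ is below an absolute constant, Algorithm 1 with $R=1$ has expected work $O(c+L)$.*

Both conclusions apply for every small fixed $w$ once $L$ is large. The proof is in Supplementary Material, §S2.2.

## 5. Discussion

The history length affects the existence of size-independent exact queries only through the magnitude of the parameters that a node can reach. The number of updates and the noise in the likelihood estimates do not otherwise enter the coupling condition. Regeneration makes this possible because most undecided comparisons are overwritten before the query time.

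Our results concern orders of magnitude, and we report no experiments. The proof gives $K_0<10^{11}$, with no attempt at optimization. For moderate $\Delta L$, the numerical condition of Xu (2026) can therefore be the less restrictive one. Running the two executors in alternation retains both guarantees, at twice the smaller cost.

Two questions remain. On graphs of rapid growth, the bound in Corollary 1(i) is quasi-polynomial in $L$, and we do not know whether linear work is possible throughout that range. Random-walk proposals are also outside our analysis, since their candidates depend on the old record and Rule 2 is unavailable.

---

# Supplementary material

## S1. Proof of the work bound

### S1.1. Contests at one node

Fix a node and omit its index. Put $s_l=\lfloor S_l\rfloor$ and, for $l\ge1$, $t_l=s_l+\lfloor Z_l\rfloor$. Both are $-\infty$ for a zero estimate; otherwise $t_l\le T_l<t_l+2$. Write $t(l,m]=\max\{t_{l'}:l<l'\le m\}$, with an empty maximum equal to $-\infty$.

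An index $l\in\{1,\ldots,m\}$ is *$m$-dominant* if $s_l>t(l,m]+2$. A pair $(\sigma,i)$ with $0\le\sigma\le i\le m$ and $i\ge1$ is an *$m$-contest* if

$$
s_\sigma>-\infty,\qquad t(\sigma,m]\le s_\sigma+2,\qquad t_i\ge s_\sigma-2.
$$

The contest is *leading* if no $m$-dominant index is smaller than $\sigma$.

Let $N(\nu,m)$ count the $m$-dominant indices that are at most $\nu$. For $M\in\mathbb Z\cup\{\infty\}$, let $N_m(M)$ count the $m$-dominant indices with $s_l>M+2$, and set

$$
f_m(M)=\mathrm E\{2^{-N_m(M)}\},\qquad f_0(M)=1.
$$

**Lemma S1.** *Let $s_0\in\mathbb Z$ be fixed. Let $s_1,s_2,\ldots$ be independent with any common law on $\mathbb Z\cup\{-\infty\}$, and independent of the $Z_l$. Fix $m\ge1$ and $M$, and let $\mathcal A_\nu$ be the event that no $m$-dominant index $l>\nu$ has $s_l>M+2$. For an absolute constant $C_0\ge1$,*

$$
\mathrm E\Big\{\sum_{m\text{-contests }(\sigma,i)}1(\mathcal A_\sigma)\,2^{-N(\sigma-1,m)}\Big\}\le C_0f_m(M).\tag{S1}
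$$

*Proof.* For $x\in\mathbb Z$, put $p_x=\mathrm{pr}(s_1=x)$ and $h_x=\mathrm{pr}(t_1\ge x)=\mathrm E\{\min(1,e^{s_1-x})\}$. Then $h_x\le eh_{x+1}$.

Dominant indices have distinct values of $s_l$, so raising $x$ by one lowers $N_\nu(x)$ by at most one. Also, $N_\nu(x)\le N_{\nu-1}(x)+1\{s_\nu\ge x+3\}$, where the two terms are independent. Consequently

$$
f_\nu(x)\le f_\nu(x+1)\le2f_\nu(x),\qquad f_\nu(x)\ge(1-h_{x+3}/2)f_{\nu-1}(x).\tag{S2}
$$

Classify a contest by $x=s_\sigma$ and by the largest index $\nu\le m$ with $t_\nu\ge x-2$. Then $\nu\ge i\ge\sigma$. If the contest contributes to (S1), the event

$$
\mathcal B_{\nu x}=\mathcal A_\nu\cap\{t(\nu,m]<x-2\}
$$

occurs. This event depends only on indices above $\nu$.

Write $h=h_{x+3}$ and $\eta=1-h/2$. We may assume that $h>0$, since otherwise $h_{x-2}=0$ and there are almost surely no contests at level $x$.

Suppose that $d=\nu-\sigma\ge1$. All indices in $(\sigma,\nu]$ have $t_l\le x+2$. Moreover $t_\nu\ge x-2$, an event of probability at most $e^5h$. The index $i$ is $\sigma$, $\nu$, or one of the $d-1$ indices between them, and in the last case we also need $t_i\ge x-2$. Summed over $i$, these requirements on $(\sigma,\nu]$ have probability at most

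$$
\phi_d=2e^5h(1-h)^{d-1}+(d-1)e^{10}h^2(1-h)^{d-2}.
$$

Since $1-h\le\eta^2$ and $\eta\ge1/2$,

$$
\phi_d\eta^{-d}\le4e^5h\eta^{d-1}+4e^{10}h^2(d-1)\eta^{d-2}.
$$

Put $C_2=8e^5+16e^{10}$. Summing the series, and using $(d-1)\eta^{d-2}\le2/h$, gives

$$
\sum_{d\ge1}\phi_d\eta^{-d}\le C_2,\qquad\phi_d\eta^{-d}\le C_2h/2.\tag{S3}
$$

*Contests with $\sigma\ge1$.* We have $N(\sigma-1,m)=N_{\sigma-1}(t(\sigma-1,m])$ and $t(\sigma-1,m]\le x+g$, where $g=\max(2,\lfloor Z_\sigma\rfloor)$. Average first over the indices below $\sigma$. By (S2), the mean weight is at most $2^gf_{\sigma-1}(x)\le2^g\eta^{-d}f_{\nu-1}(x)$. Direct summation gives $\mathrm E(2^g)<5$. The case $d=0$ has only one choice of $i$. By (S3), these contests therefore contribute at most

$$
5(1+C_2)\sum_{\nu,x}\mathrm{pr}(\mathcal B_{\nu x})\,p_xf_{\nu-1}(x).\tag{S4}
$$

On $\mathcal B_{\nu x}\cap\{s_\nu=x\}$, the index $\nu$ is $m$-dominant and $N(\nu-1,m)\le N_{\nu-1}(x)$. The sum in (S4) is thus at most

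$$
\mathrm E\Big\{\sum_{m\text{-dominant }\nu}1(\mathcal A_\nu)\,2^{-N(\nu-1,m)}\Big\}.
$$

The $k$th smallest dominant index has weight $2^{1-k}$, and $\mathcal A_\nu$ forces $k\ge N_m(M)$. This expectation is therefore at most $4f_m(M)$.

*Contests with $\sigma=0$.* Here $x=s_0$, $d=\nu$, and the weight is one. By (S2), $1\le\eta^{-\nu}f_{\nu-1}(x)$. By (S3), the contribution is then at most

$$
\frac{C_2}{2}\sum_\nu\mathrm{pr}(\mathcal B_{\nu x})\,hf_{\nu-1}(x).
$$

The events $\mathcal B_{\nu x}\cap\{t_\nu\ge x+3\}$ are disjoint in $\nu$. On each of them, $N_m(M)\le1+N_{\nu-1}(x)$, and $N_{\nu-1}(x)$ is independent of that event. The last sum is therefore at most $2f_m(M)$.

Adding the two contributions proves (S1) with $C_0=21C_2+20$. ∎

### S1.2. Tracing an unresolved record

Assume from now on that $\gamma\le1/12$. Call node $j$ *regular* if $A_j=R$ and $\sum_kw_{jk}A_k\le2\bar wR$, and *exceptional* otherwise. At a regular node, $\omega_j\le4\gamma\le1/3$.

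When Rule 1 makes a node unresolved, $D$ lies in $(-\delta,\delta]$. Divide this interval into consecutive half-open intervals of lengths $4w_{jk}A_jA_k$, for $k\in\mathcal U$ in increasing order. The update *blames* the neighbour whose interval contains $D$. This device is related to the live-edge representation of Kempe, Kleinberg & Tardos (2003) and the dependency chains of Feng, Hayes & Yin (2021).

A *walk* with $\lambda$ steps is a sequence $j_0,\ldots,j_\lambda$ in which consecutive nodes are equal or adjacent. Given a starting index $m_0$, a *labelling* assigns to each $a<\lambda$ an exit index $i_a\in\{1,\ldots,m_a\}$, and also an index $\sigma_a\le i_a$ if $j_a$ is regular. Here $m_{a+1}$ is the number of updates of $j_{a+1}$ scheduled strictly before update $(j_a,i_a)$. The labelling is *admissible* if:

- no exceptional node occurs twice in the walk;
- for each regular $j_a$ with $a<\lambda$, the pair $(\sigma_a,i_a)$ is a leading $m_a$-contest, and $m_{a'}<\sigma_a$ whenever $a'>a$ and $j_{a'}=j_a$.

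The walk is *active* for $(\Lambda,m_0)$ if it has an admissible labelling such that, for every $a<\lambda$, one of the following holds:

- $j_{a+1}\ne j_a$, and update $(j_a,i_a)$ blames $j_{a+1}$ in the pass on $\Lambda$;
- $j_{a+1}=j_a$ and $Z_{j_ai_a}<4\gamma$.

Initial segments of active walks are active.

**Lemma S2.** *If the pass on $\Lambda$ leaves $j\in\Lambda$ unresolved after its $m$th update, then some walk from $j$ to a node outside $\Lambda$ is active for $(\Lambda,m)$.*

*Proof.* Let $i^*\le m$ be the latest update at which $j$ became unresolved, and let $\sigma^*$ be the record it held just before. A node acquires a resolved record only at that record's own index. Hence $j$ was resolved after each of the indices $\sigma^*,\ldots,i^*-1$. Let $X_l$ be the ceiling after update $l\in[i^*,m]$, and write $\omega=\omega_j$. There are two cases.

*Case 1: $j$ is exceptional, or $X_m=X_{i^*}$.* Put $(\sigma,i)=(\sigma^*,i^*)$ and step to the neighbour blamed by this update.

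Suppose that $j$ is regular. Because the update was undecided, $|T_i-S_\sigma|\le\omega$, and so $X_m\le S_\sigma+\omega$. The updates in $(\sigma,i)$ were rejected, so their bids are at most $S_\sigma+\omega$. Those in $(i,m]$ did not regenerate, so their bids are at most $S_\sigma+2\omega$. Since $\omega\le1/3$, rounding shows that $(\sigma,i)$ is an $m$-contest.

*Case 2: $j$ is regular and $X_m>X_{i^*}$.* Let $\sigma=i$ be the first update after which the ceiling equals $X_m$. Then

$$
X_{i-1}<S_i\le T_i\le X_{i-1}+\omega,
$$

so $Z_i<4\gamma$. Later bids up to index $m$ are at most $S_i+\omega$, so $(i,i)$ is an $m$-contest. Step to $j$ itself, which is unresolved after update $i-1$.

At a regular node the chosen contest is leading. Suppose instead that $l<\sigma$ is $m$-dominant. Then $S_l>T_{l'}+1$ for all $l'\in(l,m]$. Whether or not record $l$ is accepted, the reference score after update $l$ is at least $S_l-\omega$. It therefore exceeds every bid in $(l,m]$ by more than $\omega$, and all these updates are rejected. In Case 1 this contradicts the acceptance of record $\sigma$. In Case 2, the reference score after update $i-1$ exceeds $T_i>X_{i-1}$, which contradicts the validity of the ceiling.

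Repeat the construction from the new unresolved state. The exit updates move strictly backwards in the schedule, so the process ends, and it can end only outside $\Lambda$. A later visit to $j$ has an entry index $m'<i$ at which $j$ is unresolved. In both cases this implies $m'<\sigma$.

Finally, follow the resulting sequence from its start. On reaching an exceptional node, keep the current entry index, use the exit of the last visit to that node, and discard the intervening steps. That exit index is at most the retained entry index. The remaining visits to regular nodes keep their entry indices and labels. The resulting walk is active. ∎

### S1.3. Probability of disjoint active walks

Put $\gamma_{jk}=w_{jk}R^2$ for adjacent nodes and $\gamma_{jj}=\gamma$. This array is symmetric, with row sums at most $2\gamma$. Let $C_1=32C_0$.

**Lemma S3.** *Assume (3). Fix finitely many walks with pairwise disjoint node sets, and for each walk a set $\Lambda$ and a starting index. The probability that all the walks are active is at most the product of $C_1\gamma_{jk}$ over all their steps $(j,k)$.*

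*Proof.* Discard walks without steps. Let $\lambda$ be the total number of steps and $\mathcal J$ the set of nodes on the walks, so that $|\mathcal J|\le2\lambda$. Let $\mathcal J'\subseteq\mathcal J$ be the set of exceptional nodes. We may restrict attention to the event that no node of $\mathcal J'$ is repeated.

*Step 1: the fractional parts of the thresholds.* Let $\mathcal G$ be generated by all records and all $\lfloor Z_{ji}\rfloor$. It determines which labellings are admissible. Given $\mathcal G$, the fractional parts of the $Z_{ji}$ are independent, with densities at most $2$.

Condition also on the fractional parts at updates scheduled before $(j,i)$. In any fixed pass, the states of all nodes just before this update are then known, and $D$ is a translate of the fractional part of $Z_{ji}$. Thus the update blames $k$ with probability at most $8w_{jk}A_jA_k$. Similarly, $Z_{ji}<4\gamma$ has probability at most $8\gamma$.

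The exit updates of fixed labellings are all distinct. Each exceptional node is an endpoint of at most two steps. Conditioning in schedule order shows that, given $\mathcal G$, fixed admissible labellings make all the walks active with probability at most

$$
\prod_{\text{steps }(j,k)}8\gamma_{jk}\prod_{j\in\mathcal J'}(A_j/R)^2.\tag{S5}
$$

*Step 2: the number of labellings.* Now condition only on $(A_1,\ldots,A_n)$, which determines the regular nodes. The nodes remain independent. The event $A_j=R$ places the same restriction separately on each candidate at $j$. Hence the candidates at a regular node remain independent and identically distributed, and Lemma S1 applies to them. We claim that the expected number of admissible joint labellings is at most $C_0^\lambda L^{|\mathcal J'|}$.

Label the steps one at a time, walk after walk, retaining only choices that respect the ordering constraints $m_{a'}<\sigma_a$. Give each partial labelling a weight, with one factor for each regular node labelled so far. Suppose that the visits to such a node are $(m^1,\sigma^1,i^1),\ldots,(m^k,\sigma^k,i^k)$. Its factor is

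$$
I\,2^{-N(\sigma^k-1,m^k)},
$$

where $I$ is the indicator of two requirements:

- each $(\sigma^u,i^u)$ is an $m^u$-contest;
- for $u<k$, no $m^u$-dominant index lies strictly between $\sigma^{u+1}$ and $\sigma^u$.

The indicator $I$ depends only on inputs with index at least $\sigma^k$. Every admissible labelling has weight one.

Fix a partial labelling. If its next step leaves an exceptional node, it has at most $L$ extensions, each of unchanged weight.

Suppose instead that the next step leaves a previously visited regular node, with entry index $m<\sigma^k$. Condition on all inputs except those at this node with indices $1,\ldots,m$, and put $M=t(m,m^k]$. If $I=0$, or if an $m^k$-dominant index lies strictly between $m$ and $\sigma^k$, every extension has weight zero. Otherwise, note that an index $l\le m$ is $m^k$-dominant exactly when it is $m$-dominant and $s_l>M+2$. The old factor is thus $2^{-N_m(M)}$, with conditional mean $f_m(M)$. The new factors add up to at most the sum in (S1). Hence the expected total weight of the extensions is at most $C_0$ times the expected old weight.

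A first visit to a regular node is the case $M=\infty$. Induction over the steps proves the claim.

*Step 3: the exceptional nodes.* Combining the claim with (S5), it remains to prove

$$
\mathrm E\Big\{\prod_{j\in\mathcal J'}L(A_j/R)^2\Big\}\le2^{|\mathcal J|}\le4^\lambda.\tag{S6}
$$

If $A_j>R$, then $L(A_j/R)^2\le(eL)^{\xi_j}$, because $\xi_j>1$ and $\xi_j^2\le e^{\xi_j}$. If $j$ is exceptional with $A_j=R$, then $A_k\le R(1+\xi_k)$ gives $\sum_kw_{jk}\xi_k>\bar w$. In this case $L(A_j/R)^2=L\le(eL)^{\sum_kw_{jk}\xi_k/\bar w}$.

The product in (S6) is therefore at most $\prod_k(eL)^{\alpha_k\xi_k}$, where

$$
\alpha_k=1\{k\in\mathcal J\}+\sum_{j\in\mathcal J\cap\mathcal N_k}w_{jk}/\bar w,\qquad0\le\alpha_k\le2,\qquad\sum_k\alpha_k\le2|\mathcal J|.
$$

By independence, Jensen's inequality and (3), its mean is at most $\prod_k2^{\alpha_k/2}\le2^{|\mathcal J|}$. This proves (S6) and the lemma. ∎

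### S1.4. Components of hard nodes

Set $K_0=192C_1$. Then $\beta=K_0\gamma\le1$ implies $\gamma\le1/12$.

**Lemma S4.** *Under the assumptions of Theorem 2, let $\mathcal C$ be the hard component of a fixed node $j$, taken to be empty if $j$ is not hard. Then $\mathrm E|\mathcal C|\le(\beta/2)^r$.*

*Proof.* By Lemma S2, each hard node $v$ starts a walk with exactly $r$ steps that is active for $(\mathbb B(v,r),m)$, for some $m\le L$. Choose one such walk for each hard node.

*Step 1: disjoint pieces.* Begin with no node covered. For each uncovered hard node, take the longest initial segment of its walk that avoids the covered nodes. Select a segment with the largest number of steps, call it a *piece*, and cover its nodes. Repeat until every hard node is covered. The pieces are active walks with disjoint node sets.

If a piece $P$ has fewer than $r$ steps, the next node of its original walk belongs to an earlier piece $P'$, which we call its parent. Just before $P'$ was selected, both $P$ and this next node were uncovered. The selection rule then implies that $P'$ has strictly more steps than $P$. Thus the pieces form a forest in which lengths increase strictly towards the roots, and each root has $r$ steps.

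*Step 2: a connection with few pieces.* Let $u\in\mathcal C$, and follow a path of hard nodes from $j$ to $u$. On entering a tree of the forest, skip to the last node of the path in that tree. This gives a sequence of distinct trees, each with an entry node and an exit node. In each of them, retain the pieces containing these two nodes, together with all their ancestors.

The retained pieces form a connected family containing $j$ and $u$. Suppose that one tree contributes $\lambda'$ steps. Then $\lambda'\ge r=2b^2$, and the tree contributes at most two pieces of each length. It therefore contributes at most $2b+\lambda'/b\le2\lambda'/b$ pieces. If the whole family has $p$ pieces and $\lambda$ steps, then

$$
\lambda\ge r,\qquad p\le2\lambda/b.
$$

*Step 3: counting families.* Regard each piece as a path of positions, each position carrying a graph node. Join the pieces by $p-1$ links, each between positions carrying adjacent nodes, to obtain a tree on $\lambda+p$ positions. Root it at a position carrying $j$.

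There are at most $4^{\lambda+p}$ rooted plane trees of this size. Each edge is a link, a step towards the root or a step away from it, which gives at most $3^{\lambda+p}$ markings. The marked tree and its nodes determine the pieces. The first node of each piece determines its ball, and there are at most $L^p$ choices of starting indices.

For each choice with disjoint pieces, Lemma S3 bounds the probability that all pieces are active. Sum this bound over assignments of nodes, working from the leaves to the root and dropping disjointness from the sum. A link contributes at most $\Delta$, and a step in either direction contributes at most $2C_1\gamma$. The node $u$ occupies one of $\lambda+p$ positions. Therefore

$$
\mathrm E|\mathcal C|\le\sum_{\lambda\ge r}\ \sum_{1\le p\le2\lambda/b}(\lambda+p)(12\Delta L)^p(24C_1\gamma)^\lambda .
$$

The definition of $b$ gives $(12\Delta L)^p\le2^\lambda$, $p\le\lambda$ and $r\ge200$. Since $48C_1\gamma=\beta/4$, the right side is at most

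$$
\beta^r\sum_{\lambda\ge r}2\lambda^24^{-\lambda}\le(\beta/2)^r.\qquad∎
$$

### S1.5. Work accounting

*Proof of Theorem 2.* Consider one query $(j,m)$. For $\rho\ge1$, the pass of radius $\rho$ in Step 1 is run only if the preceding pass failed. By Lemma S2, some walk from $j$ with $\rho$ steps is then active for $(\mathbb B(j,\rho-1),m)$. By Lemma S3, this has probability at most $(2C_1\gamma)^\rho\le\beta^\rho$. The pass of radius $\rho$ involves at most $v_{\rho+1}$ nodes.

Step 2 runs at most $(\Delta+1)|\mathcal C|$ passes of radius $r$. Step 3 costs at most a constant times as much. Since $\Delta+1\le2^r$, Lemma S4 bounds the expected number of nodes involved in Step 2, counted with repetition, by $v_{r+1}\beta^r$.

The expected number of nodes involved in all passes is thus at most $2\sum_{\rho=0}^rv_{\rho+1}\beta^\rho$. Each incurs $O(\Delta L)$ operations in addition to candidate evaluation.

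The executor decides to load a node before reading any of its inputs. The event that node $k$ is loaded is therefore independent of $F_k$. Hence the expected evaluation cost is at most $c$ times the expected number of loaded nodes. Summing over the queries gives (4). ∎

## S2. Proofs of the lower bounds

### S2.1. Arbitrary exact executors

We use the standard fact that an exact algorithm must read an input with probability at least its influence; see O'Donnell et al. (2005), and Liu, Wang, Yin & Zhou (2026) for its use in local sampling. The binary case below uses AND and OR gates, as in the amplification argument of Valiant (1984).

*Proof of Theorem 3.* We choose an initial parameter $x_0$, a closed interval $I$ and a number $L'\le L$ of updates. Put $J=\min I-x_0$. Let $Y$ be standard Gaussian and $\Gamma_0$ a sufficiently large absolute constant.

(a) If $\Gamma\ge\Gamma_0$ and $B^2\ge\log L$, take $x_0=-B$, $I=[-3,3]$ and $L'=1$.

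(b) If $\Gamma\ge\Gamma_0$ and $B^2<\log L$, take $x_0=0$, $J=(\log L)^{1/2}$, $I=[J,J+1]$ and $L'=\lceil5/\mathrm{pr}(Y\in I)\rceil$. Here $L'\le L$, because $\mathrm{pr}(Y\in I)=L^{-1/2+o(1)}$.

(c) If $\Gamma<\Gamma_0$, take $x_0=0$, $I=[1,4/3]$ and $L'=1$.

In every case $J>0$, the length of $I$ is at most $J/3$, and $J^2\ge c_1\Gamma$ for an absolute constant $c_1>0$.

*The instances.* Take a complete $d$-ary tree of height $H$, with $2\le d\le\Delta-1$ and all edge weights equal to $w$. Give each node $L'$ consecutive updates, children before parents, and query the root's final record. At a node $j$ of height $h$, let the likelihood vanish outside $\{x_0\}\cup I$. On that set, choose it so that the score of parameter $y$ is

$$
-w(y-x_0)(|\mathcal N_j|x_0+J\tau_h),
$$

for a constant $\tau_h$ specified below. This likelihood is bounded and positive at $x_0$.

Let $\zeta_j=(z_j-x_0)/J$, where $z_j$ is the final parameter at $j$. Then $\zeta_j\in\{0\}\cup[1,4/3]$, and we say that $j$ *moves* if $\zeta_j\ne0$. During the updates of $j$, its parent is still at $x_0$. Hence $\zeta_j$ depends only on inputs in the subtree of $j$. By (2), almost surely $j$ moves exactly when

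$$
\Xi_j+\sum_{\text{children }k}\zeta_k>\tau_h,\qquad\Xi_j=\max_{i\ge1:\,Y_{ji}\in I}\frac{Z_{ji}}{wJ(Y_{ji}-x_0)},\tag{S7}
$$

where an empty maximum is $-\infty$.

In cases (a) and (b),

$$
\mathrm{pr}\{0\le\Xi_j\le7/(wJ^2)\}\ge1-e^{-5}-6e^{-7}>0.98.
$$

In case (c), this probability is at least $0.05$. Take $\tau_0=0$, so that a leaf moves with some probability $p_0\in(0,1)$.

*Propagation of a change.* Independently resample all inputs at one leaf. The leaf moves in exactly one of the two copies with probability $2p_0(1-p_0)$.

Suppose that one child of a node $j$ of height $h$ moves in exactly one copy. Let $\Psi_h$ be $\Xi_j$ plus the sum of $\zeta_k$ over the other $d-1$ children. This variable is independent of both copies of the first child's subtree. By (S7), node $j$ also moves in exactly one copy if $\Psi_h\in(\tau_h-1,\tau_h]$. Write $\psi_h$ for the probability of this last event. The root records then differ with probability at least $2p_0(1-p_0)\prod_{h=1}^H\psi_h$.

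Run an exact executor on both copies with the same internal randomness. If it does not read the leaf, its two outputs agree. It must therefore read that leaf with at least the probability just obtained. Summing over leaves gives

$$
\mathrm E(W_{\rm inc})\ge2p_0(1-p_0)\prod_{h=1}^H(d\psi_h).\tag{S8}
$$

We now choose $\tau_1,\tau_2,\ldots$ in turn so that $d^2\psi_h\psi_{h+1}\ge5/4$.

*Large degrees.* Suppose that $\Delta\ge\Delta_0$, a large absolute constant, and take $d=\Delta-1$. The sum over the other children has variance at most $4d/9$. It is thus within $d^{1/2}$ of its mean with probability at least $5/9$. Consequently $\Psi_h$ lies in a fixed interval of length $2d^{1/2}+7/(wJ^2)$ with probability at least $1/36$.

Cover this interval by half-open unit intervals, and choose $\tau_h$ to select the most probable one. Then

$$
d\psi_h\ge\frac1{36\{3d^{-1/2}+7/(dwJ^2)\}}\ge2,
$$

provided that $\Delta_0$ and $C_*$ are large enough.

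*Small degrees.* Suppose that $3\le\Delta<\Delta_0$, and take $d=2$. Since $w\le1$, a large enough $C_*$ ensures that $\Gamma\ge\Gamma_0$ and $wJ^2\ge28$. Then $\Xi_j\in[0,1/4]$ with probability at least $0.98$, independently of the children.

Let $p_h$ be the probability that a node of height $h$ moves, and put $\alpha_h=\max(p_h,1-p_h)$. If $p_{h-1}\le1/2$, take $\tau_h=1/2$; otherwise take $\tau_h=7/4$. When $\Xi_j\in[0,1/4]$, the first choice makes $j$ move exactly when at least one child moves. The second makes it move exactly when both do. In either case,

$$
\psi_h\ge0.98\,\alpha_{h-1},\qquad\alpha_h\ge0.98\max(\alpha_{h-1}^2,1-\alpha_{h-1}^2).
$$

For $1/2\le\alpha\le1$ we have $\alpha\max(\alpha^2,1-\alpha^2)\ge2^{-3/2}$. Hence $4\psi_h\psi_{h+1}\ge0.98^3\times2^{1/2}>5/4$.

In both regimes, (S8) is at least $2p_0(1-p_0)(5/4)^{H/2}$ for even $H$. Since $n\le\Delta^{H+1}$ and $\tfrac12\log(5/4)>1/10$, this exceeds $n^{1/(10\log\Delta)}$ for all large even $H$. ∎

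### S2.2. Separation from the earlier executor

*Proof of Proposition 2.* The upper bound follows from Theorem 2 with $R=1$, $\xi_j=0$ and $\Delta=3$, once $\beta\le1/6$.

For the lower bound, call a node *good* if both of the following hold:

- its proposals include a value above $15$ and a value below $-15$;
- it has two consecutive updates with proposals in $[1/2,1]$ and $[-1,-1/2]$, in that order, and with $Z_{ji}\le w$ at both.

These events are independent across nodes. Their probability is at least $0.9$ when $w^2L$ is large enough.

All reference parameters lie in $[-1,1]$. At one of the two specified updates, the candidate differs from the old parameter by at least $1/2$. Indeed, the first update has this property unless the old parameter is positive, and in that case the parameter is still positive at the second. At such an update, the true log acceptance ratio has absolute value at most $6w$.

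Suppose that the earlier executor resolves the final record of a good node $j$, but never resolves the final record of a good child $k$. It must resolve every update of $j$. Under this schedule, the neighbours of $k$ request only its initial or final record. Thus no update of $k$ is resolved, and its parameter range contains $[-15,15]$ throughout.

At the update identified above, the bounds on the log ratio then extend at least $7w$ on each side of its true value. They therefore contain $[-w,w]$. Since the log threshold lies in $[-w,0)$, neither acceptance nor rejection can be certified. This is a contradiction.

It follows that the executor resolves every leaf whose path to the root consists of good nodes. On a tree of height $H\ge2$, the expected number of such leaves is at least $0.9\times1.8^H\ge n^{1/2}$. ∎
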